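# Rotor-Voltage Limits for DFIG Wind Turbines under Geometric Brownian Wind: The Thresholds 5/6 and 7/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silani, Cucuzzella, Scherpen and Yazdanpanah study optimal load frequency control with Doubly Fed Induction Generators (DFIGs) driven by the wind fluctuation $d\tilde v=-\mu\tilde v\,dt+\sigma\tilde v\,d\beta$. They assume a bounded rotor speed and a margin of $\mu$ over $\sigma^2/2$. We determine what a speed bound costs in their model, which has no pitch control or magnetic saturation. From a machine at steady state, the speed can be kept within a fixed limit almost surely, with finite expected rotor-voltage overload, if and only if $\mu>5\sigma^2/6$. Keeping the speed in a positive band and the model's output power bounded, with finite expected overload, is impossible when $\mu<7\sigma^2/2$. It is possible when $\mu>7\sigma^2/2$, for positive wind fluctuations and under a mild steady-state condition. The lower bounds hold even for controllers that know the future wind.

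## I. INTRODUCTION

Optimal Load Frequency Control (OLFC) restores the nominal frequency of a power network while sharing the load at least cost. Distributed schemes for conventional generators can be designed by passivity [2], [3]. In [1], this approach is extended to DFIG-based wind turbines, with a geometric Brownian motion as the wind fluctuation.

Some limitations of wind turbine control are known. The wind variation that a power-smoothing controller can absorb is quantified in [4], and a non-minimum-phase zero restricting frequency support is studied in [5]. For general systems, controllers giving almost sure safety under noise typically diverge at the boundary of the safe set [6], and input requirements for deterministic error bounds are studied in [7]. These works do not determine how much rotor voltage a DFIG needs in a stochastic wind.

### A. Motivation and Contributions

The analysis in [1] has two hypotheses on the turbine. Its Assumption 3 is the speed bound $|f|<\gamma$. Its Assumption 4 is $\mu>\sigma^2/2+v+\gamma-\bar f$, where $v$ is the predicted wind and $\bar f$ the steady-state speed. The only input of the turbine model is the rotor voltage, whose size is not estimated. We ask how far any controller can go in enforcing the first hypothesis and relaxing the second.

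Let $\kappa=1+2\mu/\sigma^2$, and let the machine start at steady state with a nonzero wind fluctuation. The contributions are as follows.

(i) With rotor voltage at most $x$, the least probability of violating a speed limit is $x^{-3\kappa/4+o(1)}$. The limit can be enforced with finite expected overload exactly when $\mu>5\sigma^2/6$.

(ii) If the speed must stay in a positive band and the output power must stay bounded, the probability is at least $x^{-\kappa/5-o(1)}$, and finite expected overload requires $\mu\ge7\sigma^2/2$. Both constants are optimal under Assumption 2 below, which includes positivity of the fluctuation. The case $\mu=7\sigma^2/2$ is left open.

(iii) The controller in (i) achieves OLFC locally, in probability, for all $\mu,\sigma>0$.

Several ingredients are borrowed. Barrier gains come from funnel control and its PI variants [8], [9]. Torque and flux modulus are classical linearizing outputs [10]. The freely rotating stator flux is known to demand large rotor voltages after grid faults [11]. The block argument in Proposition 1 is related to work on smooth curves that follow a Brownian path [12].

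### B. Notation

We write $x_\pm=\max(\pm x,0)$, $\mathrm i$ for the imaginary unit, $x^*$ for the conjugate, and $\bar x$ for a steady-state value. Positive constants $c,C$ may depend on the model, the limits, the design parameters and the initial state. They never depend on the sample path, the input or the gust size $R$. The relation $A\preceq B$ means $A\le R^{o(1)}B$ as $R\to\infty$, with a deterministic $o(1)$.

## II. PROBLEM FORMULATION

This section recalls the model of [1] and states the objectives.

### A. Power Network Model

The network, governors and distributed controller of [1, (1), (4), (30)] are

$$
\begin{aligned}
\dot\theta&=\mathcal A^\top\omega,\\
\tau_p\dot\omega&=-\psi\omega+P-P_l-\mathcal A\nabla_\theta\mathcal U,\\
\tau_v\dot V&=-\chi_d\nabla_V\mathcal U+\bar E_f,\\
\tau_c\dot P_c&=-P_c-\xi^{-1}\omega_c+\delta_c,\\
\tau_\delta\dot\delta&=-\delta+P-\Xi^{-1}QL^{\rm com}(Q\delta+Z),
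\end{aligned}\tag{1}
$$

where

$$\mathcal U=\tfrac12\sum_i(\chi_{di}^{-1}-B_{ii})V_i^2-\sum_{k\sim\{i,j\}}B_{ij}V_iV_j\cos\theta_k .$$

Here $\mathcal A$ is the incidence matrix, $\theta\in\operatorname{im}\mathcal A^\top$ holds the angle differences, $\omega$ the frequency deviations and $V$ the voltages. The generation $P=\operatorname{col}(P_c,P_w)$ has conventional and wind parts, with at least one wind area. The load $P_l$ is constant.

The matrices $\tau_p,\tau_v,\tau_c,\tau_\delta,\psi,\chi_d,\xi,Q$ are positive diagonal, $\Xi=\operatorname{blockdiag}(\xi,\mathbb I)$, and $L^{\rm com}$ is the Laplacian of a connected undirected graph. The optimal dispatch satisfies $QP^{\rm opt}+Z\in\operatorname{span}\mathbf 1$ and $\mathbf 1^\top(P^{\rm opt}-P_l)=0$.

### B. DFIG-Based Wind Turbine Model

Consider one turbine. Let $\iota_s=\iota_{ds}+\mathrm i\iota_{qs}$ and $\iota_r=\iota_{dr}+\mathrm i\iota_{qr}$ be its currents, $f$ its speed, and $u=V_{dr}+\mathrm iV_{qr}$ its rotor voltage. In terms of the fluxes $\phi_s=X_s\iota_s+X_m\iota_r$ and $\phi_r=X_m\iota_s+X_r\iota_r$, the model [1, (7)] is

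$$
\begin{aligned}
\dot\phi_s&=f_b(-R_s\iota_s-\mathrm i\phi_s+V_t),\\
\dot\phi_r&=f_b(-R_r\iota_r-\mathrm i(1-f)\phi_r+u),\\
2H\dot f&=k_m(v+\tilde v)^2-X_m\operatorname{Im}(\iota_s^*\iota_r),\\
P_w&=-(X_m/X_s)\,\iota_{qr}f .
\end{aligned}\tag{2}
$$

The constant $V_t$ is real, the other parameters are positive, and $X_sX_r>X_m^2$. The initial state is deterministic.

For $\mu,\sigma>0$ and $\tilde v_0\ne0$, the wind fluctuation [1, (8)] is $\tilde v(t)=\tilde v_0e^{\sigma\beta(t)-\lambda t}$, where $\lambda=\mu+\sigma^2/2$. The first time $\tau_R$ at which $|\tilde v|=R\ge|\tilde v_0|$ satisfies the standard identity

$$\mathbb P(\tau_R<\infty)=(|\tilde v_0|/R)^\kappa .\tag{3}$$

Put $a=f_bR_s/X_s$, $b=f_b$, $m=2Hf_bR_s$ and $k=f_bR_sk_m$, and define

$$\Phi=y+\mathrm iz=\mathrm i\phi_s,\qquad I=g+\mathrm ij=\mathrm iaX_m\iota_r,\qquad W=k(v+\tilde v)^2 .$$

Then (2) becomes

$$
\begin{aligned}
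\dot y&=-ay+bz+g,\\
\dot z&=-az-by+bV_t+j,\\
m\dot f&=W-T,\qquad T:=yj-zg,\\
\dot I&=h_0(\Phi,I,f)+\mathrm ib_0u,
\end{aligned}\tag{4}
$$

with $P_w=gf/(f_bR_s)$. Here $b_0>0$, and $h_0$ is affine in $(\Phi,I)$ with coefficients affine in $f$.

### C. Control Objectives

OLFC means $\omega\to0$ and $P\to P^{\rm opt}$. For each turbine we consider two further objectives, with deterministic limits.

**Objective 1 (Speed limit).** $|f(t)|\le\gamma$ for all $t\ge0$.

**Objective 2 (Speed and power limits).** $0<\gamma_0\le f(t)\le\gamma$ and $|P_w(t)|\le P_{\max}$ for all $t\ge0$.

An *input* is any measurable process $u$ with locally square-integrable paths. It need not be causal. Its *overload* above a rating $U\ge0$ is

$$\mathcal E_U=\int_0^\infty(|u|-U)_+^2\,dt .$$

Since $\mathcal E_{|\bar u|}\le\int_0^\infty|u-\bar u|^2dt$, lower bounds on the overload also apply to the usual quadratic cost.

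**Assumption 1 (Steady state).** For $\tilde v=0$, system (1), (2) has a steady state with $\bar\omega=0$, $\bar P=\bar\delta=P^{\rm opt}$ and $\nabla^2\mathcal U(\bar\theta,\bar V)>0$.

This plays the role of Assumptions 1 and 2 of [1]. The lower bounds do not need it, and the turbine controllers need only a steady state of (2).

## III. LOWER BOUNDS AND MATCHING CONTROLLERS

After two preliminary estimates, we treat each objective in turn and then close the loop with the network.

### A. Preliminary Estimates

Define $M=1+\inf_{U\ge0}(U+\mathcal E_U^{1/2})$. In particular, $M\le1+\|u\|_\infty$.

**Lemma 1 (Electrical estimate).** On every path satisfying Objective 1, and for all $t$,

$$|\Phi|+|I|\le CM,\qquad \int_t^{t+1}|\dot I|^2\le CM^2,\qquad \|\dot I\|_\infty\le C(1+\|u\|_\infty).$$

*Proof.* Differentiate $S=|\phi_s|^2/R_s+|\phi_r|^2/R_r$ along (2). The rotation terms vanish, and $\operatorname{Re}(\phi_s^*\iota_s+\phi_r^*\iota_r)$ is a positive definite form. Hence $\dot S\le-cS+C(1+|u|^2)$.

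The first bound follows from $|u|^2\le2U^2+2(|u|-U)_+^2$. The others follow from $|\dot I|\le C(M+|u|)$. ∎

**Lemma 2 (Typical wind).** Fix $\alpha\in(0,1/2)$. For large $R$ there is an event $\mathcal G_R$, of probability at least $1-CR^{-\kappa}$, on which:

- $|\tilde v|\le R$ at all times, and $|\tilde v|\le1$ after time $C\log R$;
- $|\beta(t)-\beta(t')|\le C\sqrt{\log R}\,|t-t'|^\alpha$ whenever $t,t'\le R$ and $|t-t'|\le1$.

*Proof.* The first item follows from (3) and

$$\mathbb P\Big(\sup_t\,(\sigma\beta(t)-\lambda t/2)>2\log R\Big)=R^{-\kappa}.$$

By Fernique's theorem, the $\alpha$-Hölder seminorm of $\beta$ on an interval of length 2 has a Gaussian tail. A union bound gives the second item. ∎

### B. The Cost of the Speed Limit

During a gust of size $R$, the electrical torque must follow the rough aerodynamic torque on the time scale $R^{-4/3}$.

**Proposition 1 (Lower bound for Objective 1).** For all large $R$ there is a wind event, of probability at least $cR^{-\kappa}$, on which every path satisfying Objective 1 has $M\ge cR^{4/3}$.

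*Proof.* Condition on $\tau_R<\infty$ and move the time origin to $\tau_R$. Then $W(s)=k(v\pm Re^{\sigma B(s)-\lambda s})^2$ for a standard Brownian motion $B$. Let $n=\lfloor\varepsilon R^{4/3}\rfloor$, $h=1/(2n)$ and $s_l=2lh$. For $0\le l<n$, define

$$D_l(w)=\int_0^h\big(w(s_l+h+s)-w(s_l+s)\big)\,ds .$$

Objective 1 gives $|D_l(m\dot f)|\le4m\gamma$. Also $|D_l(T)|\le h\int_{s_l}^{s_{l+1}}|\dot T|$, and Lemma 1 gives $\int_0^1|\dot T|\le CM^2$. Therefore

$$\sum_l|D_l(W)|\le4m\gamma n+ChM^2.\tag{5}$$

With probability at least $3/4$, $B$ is $2/5$-Hölder on $[0,1]$ with a fixed constant. On this event, Taylor's formula gives

$$D_l(W)=w_lD_l(B)+O(R^2h^{9/5}),\qquad w_l\ge cR^2 .$$

The $D_l(B)$ are independent centered Gaussians of variance $2h^3/3$. By the weak law of large numbers, $\sum_l|D_l(B)|\ge nh^{3/2}/2$ with probability at least $3/4$ for large $R$. Thus, with probability at least $1/2$,

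$$\sum_l|D_l(W)|\ge cnR^2h^{3/2}\ge c'\varepsilon^{-3/2}n,$$

where $c'$ does not depend on $\varepsilon$.

Fix $\varepsilon$ with $c'\varepsilon^{-3/2}\ge4m\gamma+1$. Then (5) gives $M^2\ge cn/h\ge cR^{8/3}$, and (3) gives the probability. ∎

To attain this bound, we combine a barrier PI speed loop with a flux that grows like $|\tilde v|^{4/3}$. Write $\Phi=\rho e^{\mathrm i\vartheta}$. For $\rho>0$, (4) gives

$$
I=e^{\mathrm i\vartheta}\Big(\dot\rho+a\rho-bV_t\sin\vartheta+\mathrm i\frac T\rho\Big),\qquad
\dot\vartheta=-b+\frac{bV_t\cos\vartheta}{\rho}+\frac T{\rho^2}.\tag{6}
$$

Hence $u$ can assign $(\dot T,\ddot\rho)$ by smooth state feedback. Note that $\bar\rho>0$, because $\bar T=\bar W=kv^2>0$.

Fix $\Delta>0$ and put

$$F(f)=\sinh\tan\frac{\pi(f-\bar f)}{2\Delta},\qquad \Omega(X)=\frac{\pi}{2m\Delta}\sqrt{1+X^2}\,\big(1+\operatorname{arsinh}^2X\big).$$

With $X=F(f)$ and $\eta=W-T$, we have $\dot X=\Omega(X)\eta$. Let $r=\sqrt{1+\tilde v^2}$ and consider the controller

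$$\dot T=\Omega(X)(\eta+X),\tag{7a}$$

$$\ddot\rho+2\dot\rho+\rho=\bar\rho\,r^{4/3}\Big(1+\tfrac12\tanh\big(k_1(\rho-\bar\rho)+k_2\dot\rho+k_3\sin(\vartheta-\bar\vartheta)\big)\Big).\tag{7b}$$

It does not involve $\mu$ or $\sigma$. The gains $k_1,k_2,k_3$ are arbitrary until Theorem 2.

**Lemma 3 (Barrier PI loop).** Let $W$ be continuous and $|f(0)-\bar f|<\Delta$. Under (7a), $(f,T)$ exists for all time and $|f-\bar f|<\Delta$. If $W$ is $\alpha$-Hölder on $[(t-1)_+,t]$ with constant $\Gamma$, then

$$|X(t)|+|\eta(t)|\le C(1+\Gamma)^{1/(1+\alpha)}.$$

*Proof.* Change time by $ds=\Omega(X)dt$. For a constant $w$, the vector $\Sigma=(X,T-X-w)$ satisfies

$$\frac{d\Sigma}{ds}=A_0\Sigma+\begin{pmatrix}W-w\\0\end{pmatrix},\qquad A_0=\begin{pmatrix}-1&-1\\1&0\end{pmatrix}.\tag{8}$$

In the norm $\|x\|^2=x_1^2+x_1x_2+x_2^2$, we have $\|e^{A_0s}x\|=e^{-s/2}\|x\|$. So $X$ and $T$ are bounded on bounded $t$-intervals, which proves the first claim.

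By causality, we may take $W$ constant after $t$. Put

$$N=\|(X,T-X-W)\|=(X^2+X\eta+\eta^2)^{1/2}.$$

Suppose that $N(t_0)=L$ and that $W$ stays within $L/100$ of $w=W(t_0)$ on $[t_0,t_0+C_1/L]$. Measure $s$ from $t_0$. By (8), on this interval $(X,T-X-W)$ is within $0.03L$ of the unforced solution. In particular,

$$N\le(e^{-s/2}+0.03)L .$$

Let $X_0(s)$ be the first component of the unforced solution. Then $X$ and $\eta$ are within $0.035L$ of $X_0$ and $X_0'$, respectively. On $0\le s\le3$, we have $\max(|X_0|,|X_0'|)\ge0.128L$, and both functions have Lipschitz constant $2L/\sqrt3$.

Divide $[0,3]$ into 100 equal pieces. Throughout each piece, either $|X|\ge L/20$ or $|\eta|\ge L/20$. In the first case $\Omega\ge cL$. In the second, $\eta=m\dot f$ has constant sign while $f$ moves by less than $2\Delta$. Either way, the piece takes real time at most $C/L$.

For a large fixed $C_1$, therefore, $s$ reaches 3 within time $C_1/L$. So $N$ falls to $L/2$ within that time, without exceeding $2L$.

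The condition on $W$ holds for all $L\ge L_*:=C(1+\Gamma)^{1/(1+\alpha)}$. Enlarge $C$ so that $L_*\ge\max(2C_1,N(0))$. Successive halvings bring $N$ from any value to $L_*$ in time at most $2C_1/L_*\le1$. Afterwards $N$ cannot exceed $2L_*$. Hence $N(t)\le2L_*$. ∎

**Proposition 2 (Upper bound for Objective 1).** Let $|f-\bar f|<\Delta$, $\rho>0$ and $\rho+\dot\rho\ge0$ initially. Under (7), the solution is global and $|f-\bar f|<\Delta$. There is a constant $U_0$ with the following property. For every $\varepsilon>0$, for $\alpha$ close enough to $1/2$ and for large $R$,

$$\|u\|_\infty\le R^{4/3+\varepsilon},\qquad \mathcal E_{U_0}\le R^{8/3+\varepsilon}\qquad\text{on }\mathcal G_R .$$

*Proof.* The impulse response of the left side of (7b) is $te^{-t}\ge0$. The right side lies between $\frac12\bar\rho r^{4/3}$ and $\frac32\bar\rho r^{4/3}$. Hence $\rho\ge c$, and with Lemma 3 the solution is global. Differentiating (6) and using (4), we obtain

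$$|u|\le C\big(1+|T|/\rho^2\big)^2\big(\rho+|\dot\rho|+|\ddot\rho|\big)+C|\dot T|/\rho .\tag{9}$$

Work on $\mathcal G_R$ with $t\le R$. Over a unit interval, $r$ changes by a factor at most $e^{C\sqrt{\log R}}=R^{o(1)}$. The Hölder constant of $W$ on $[(t-1)_+,t]$ is therefore $\preceq r(t)^2$. Lemma 3 and (7) give

$$|T|\preceq r^2,\qquad |\dot T|\preceq r^{4/(1+\alpha)},\qquad r^{4/3}\preceq\rho,\qquad \rho+|\dot\rho|+|\ddot\rho|\le CR^{4/3}.$$

By (9), $|u|\preceq R^{4/(1+\alpha)-4/3}$. This exponent tends to $4/3$ as $\alpha\uparrow1/2$.

After time $C\log R$, both $W$ and $r$ are bounded by constants. Since $\Omega\ge c$, the stable equations (8) and (7b) bring $X,T,\rho,\dot\rho$ below constants within a further time $C\log R$. From then on, (9) gives $|u|\le U_0$. The overload thus accumulates only for a time $O(\log R)$. ∎

### C. The Cost of the Power Limit

Objective 2 forces $|g|\le C$. A large torque must then come mainly from $yj$, which vanishes with $y$. The next lemma shows that a large flux cannot be kept from rotating through $y=0$ unless $j$ is very large. Let $t_b=2\pi/b$.

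**Lemma 4 (Free rotation).** There is a constant $C_2$ such that the following holds on every path satisfying Objective 2. Suppose $|j|\le J$ and $|W|\le w$ on $[t_0,t_1]$, and put

$$L_*(J,w)=C_2\big(1+J^{1/3}+\sqrt{w\log(2+w)}\big).$$

(a) If $|\Phi(t_0)|\ge L_*$ and $t_1\ge t_0+t_b$, then $y$ has a zero in $[t_0,t_0+t_b]$.

(b) If $|\Phi(t_0)|\le L_*$, then $|\Phi|\le2L_*$ on $[t_0,t_1]$.

*Proof.* Let $L=|\Phi(t_0)|\ge L_*$, and put

$$\Phi_0(t)=e^{-(a+\mathrm ib)(t-t_0)}\Phi(t_0),\qquad d=e^{-at_b},\qquad \varepsilon_0=\tfrac14\min(d,1-d).$$

We claim that

$$|\Phi-\Phi_0|\le\varepsilon_0L\quad\text{on }[t_0,\min(t_1,t_0+t_b)].\tag{10}$$

Suppose the inequality holds on $[t_0,t]$. There $dL/2\le|\Phi|\le2L$ and $|\dot y|\le CL$. For a small constant $c_0$, (4) gives $|\dot y|\ge c_0L$ wherever $|y|\le c_0L$. So $y$ crosses this strip monotonically. Each complete crossing takes time at least $c$, so there are $O(1)$ crossings.

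Let $y_*=1/(\varepsilon L)$, with $\varepsilon<1$ fixed and $L$ large. The set $\{|y|<y_*\}$ has $O(1)$ components and measure at most $Cy_*/L$. On its complement,

$$\int\frac{dt}{|y|}\le\frac{C\log L}{L},\qquad \int\frac{|\dot y|}{y^2}\,dt\le\frac C{y_*}.$$

On the complement, substitute $j=(W+zg-m\dot f)/y$ and integrate the last term by parts. Elsewhere use $|j|\le J$. For every $t'\in[t_0,t]$, this gives

$$\Big|\int_{t_0}^{t'}j\Big|\le C\Big(\frac{J}{\varepsilon L^2}+\frac{(w+L)\log L}{L}+\varepsilon L\Big).$$

Variation of constants and another integration by parts give $|\Phi-\Phi_0|\le C+C\sup_{t'}|\int_{t_0}^{t'}j|$. Choosing first $\varepsilon$ small and then $C_2$ large makes this at most $\varepsilon_0L/2$. By continuity, (10) follows.

Over a full turn, $\operatorname{Re}\Phi_0$ takes a value at least $dL$ and a value at most $-dL$. This proves (a).

Estimate (10) also shows that $|\Phi|\le2L$ during the turn and $|\Phi|<L$ at its end. For (b), suppose $|\Phi(t)|>L_*$, and apply this from the last earlier time at which $|\Phi|=L_*$. Less than a full turn can have elapsed, so $|\Phi(t)|\le2L_*$. ∎

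**Proposition 3 (Lower bound for Objective 2).** For all large $R$ there is a wind event, of probability at least $R^{-\kappa-o(1)}$, on which every path satisfying Objective 2 has

$$\|u\|_\infty\ge R^{5-o(1)},\qquad M^2\ge R^{8-o(1)}.$$

*Proof.* The event is a short spike between two plateaus. Let $t_1=\tau_R+t_b$, $t_2=t_1+d_0$ and $t_3=t_2+t_b$, where $d_0\le1$ is a small constant fixed below. Let $\varphi$ vanish on the plateaus $[\tau_R,t_1]$ and $[t_2,t_3]$, equal $\log\log R$ on the middle third of $[t_1,t_2]$, and be linear in between. Consider the event

$$\tau_R<\infty,\qquad\big|\log(|\tilde v|/R)-\varphi\big|\le\log2\ \text{ on }[\tau_R,t_3].$$

For a Brownian motion $B$ on a fixed interval and a Lipschitz function $\varphi_1$ with $\varphi_1(0)=0$, the Cameron–Martin formula and symmetry give

$$\mathbb P(\|B-\varphi_1\|_\infty\le c)\ge e^{-\frac12\int\dot\varphi_1^2}\,\mathbb P(\|B\|_\infty\le c).$$

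With (3), our event has probability at least $cR^{-\kappa}e^{-C(\log\log R)^2}=R^{-\kappa-o(1)}$.

Let $J=\max_{[0,t_3]}|j|$. Since $W\le CR^2\log^2R$ on $[0,t_3]$, Lemma 4(b) gives

$$|\Phi|\le C\big(J^{1/3}+R\log^2R\big)\quad\text{on }[0,t_3].\tag{11}$$

We claim that $J\ge R^3/\log^3R$. Suppose not. Then $|\Phi|+|\dot y|\le CR\log^2R$.

If $y$ had a zero on a plateau, consider an adjacent subinterval of that plateau of length $C_3/R^2$. There $|y|=O(R^{-1}\log^2R)$, so $T=o(R^2)$, whereas $W\ge kR^2/9$. For a large fixed $C_3$, the speed would rise by more than $2\gamma$.

So $y$ has no zero on either plateau. Apply Lemma 4(a) at $\tau_R$ and at $t_2$, and Lemma 4(b) on the first plateau. This yields

$$|\Phi(t_1)|+|\Phi(t_2)|\le L_1:=CR\sqrt{\log R}.$$

On the other hand, (4) gives

$$
\begin{aligned}
\frac{d}{dt}(yz+mf)&=W+bz^2-by^2-2ayz+2gz+bV_ty\\
&\ge W+\tfrac b2z^2-C(1+y^2).
\end{aligned}
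$$

The equation for $y$ gives $y^2\le C\big(L_1^2+d_0\int_{t_1}^{t_2}z^2\big)$ on $[t_1,t_2]$. Fix $d_0$ so small that, after integration, the term $\frac b2z^2$ absorbs the resulting term $Cd_0^2\int z^2$. Then

$$\int_{t_1}^{t_2}W\le CL_1^2\le CR^2\log R .$$

The spike makes this integral at least $cR^2\log^2R$. This contradiction proves the claim.

Now (11) gives $|\Phi|\le L_2:=CJ^{1/3}\log^3R$. By the equation for $z$, we have $|\int j|\le CL_2$ over any subinterval of $[0,t_3]$ of length at most 1. So $|j|$ takes both values $J$ and $J/2$ in some interval of length $h=CL_2/J=o(1)$. On that interval,

$$\operatorname{ess\,sup}\Big|\frac{dj}{dt}\Big|\ge\frac{J}{2h}\ge\frac{cJ^{5/3}}{\log^3R},\qquad \int\Big|\frac{dj}{dt}\Big|^2\ge\frac{J^2}{4h}\ge\frac{cJ^{8/3}}{\log^3R}.$$

Lemma 1 and the claim complete the proof. ∎

The matching construction uses the following condition.

**Assumption 2 (Positive fluctuation and torque margin).** $\tilde v_0>0$, $\bar f>0$ and $k_mv^2>R_s(\bar P_w/\bar f)^2$.

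The first condition gives $W\ge\bar W$ at all times. The last is mild when $R_s$ is small, and is equivalent to $\Theta_0:=b\bar W-\bar g^2>0$. By (4), it excludes $\bar y=0$. Changing the signs of $\Phi,I,V_t,u$ if necessary, we take $\bar y>0$.

The controller spends a small part of the speed band on stopping $y$ before it reaches zero. Let $\nu=\dot y=-ay+bz+\bar g$, and now define

$$\zeta(y)=\frac{mb\Delta}{\pi y(1+\log^2y)},\qquad X=F\Big(f-\frac1{mb}\int_{\bar y}^y\zeta\Big).$$

Impose

$$g=\bar g,\qquad j=\frac{\bar W+X-\zeta(y)\nu/b+z\bar g}{y}.\tag{12}$$

These relations hold at the steady state. Their time derivatives define, through (4), a smooth feedback $u$ that preserves them. Substituting into (4) gives

$$
\begin{aligned}
\dot X&=\Omega(X)(W-\bar W-X),\\
\dot y&=p-A(y),\\
\dot p&=\Theta/y+c_V-\omega_0^2y,
\end{aligned}\tag{13}
$$

where $p=\nu+A(y)$, $\Theta=\Theta_0+bX$, $\omega_0^2=a^2+b^2$, $c_V=2a\bar g+b^2V_t$, and

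$$A(y)=\int_1^y\Big(2a+\frac{\zeta(x)-\bar g}{x}\Big)dx .$$

We have $A(y)\sim2ay$ at infinity and $A(y)\sim-c/(y\log^2y)$ at zero. In particular,

$$-C/y\le A(y)\le Cy,\qquad yA(y)\ge ay^2-C.\tag{14}$$

**Lemma 5 (Flux estimate).** Let $\Lambda\ge2$ and $\ell(y)=\Lambda(\log(\Lambda/y))_+$. If $\Theta_0\le\Theta\le\Lambda^2$ on $[t_0,t]$, then

$$y(t)+|p(t)|\le Ce^{-c(t-t_0)}\big(y+|p|+\ell(y)\big)(t_0)+C\Lambda\log\Lambda .$$

Moreover, for $L\ge2$, we have $\dot y\ge1$ whenever $|p|\le L$ and $y\le c/(L\log^2L)$. The constants do not depend on $\Lambda$ or $L$.

*Proof.* The second claim follows from the behavior of $A$ at zero. For the first, put

$$\Lambda_1=\Lambda+\sup_{0<y\le\Lambda}(\ell(y)+A(y))_+,\qquad q=(p+\ell(y)-\Lambda_1)_+ .$$

For $y<\Lambda^{-2}$, we have $\ell(y)\le\frac32y^{-1/2}\log(1/y)$, so $\ell+A\le C$. For larger $y$, we have $\ell\le3\Lambda\log\Lambda$. Hence $\Lambda_1\le C\Lambda\log\Lambda$.

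If $q>0$ and $y<\Lambda$, then $\nu\ge q+\Lambda$, and so

$$\dot q=\frac{\Theta-\Lambda\nu}{y}+c_V-\omega_0^2y\le-q+c_V-\omega_0^2y .$$

If $q>0$ and $y\ge\Lambda$, then $q\le p_+$ and, almost everywhere, $\dot q\le\Lambda+c_V-\omega_0^2y$.

Let $S_0=\frac12(\omega_0^2y^2+p_-^2+q^2)$. Using $p_+\le q+\Lambda_1$ and (14), we find

$$\dot S_0\le-a\omega_0^2y^2-\Theta_0\frac{p_-}{y}-q^2\mathbf 1_{\{y<\Lambda\}}+C\Lambda_1(1+y+|p|+q),$$

$$\frac d{dt}(yp)=p^2-pA+\Theta+c_Vy-\omega_0^2y^2\ge\frac{p^2}2-C\Big(1+y^2+\frac{p_-}y\Big).$$

Put $S=S_0-\varepsilon yp$ and $D=y^2+p^2+q^2$. For a small $\varepsilon$ independent of $\Lambda$,

$$\dot S\le-cD+C\Lambda_1^2,\qquad cD-C\Lambda_1^2\le S\le CD .$$

Grönwall's inequality gives the claim. ∎

**Proposition 4 (Upper bound for Objective 2).** Let Assumption 2 hold and let the machine start at steady state. Under (12), the solution is global, $|f-\bar f|<2\Delta$ and $P_w=\bar P_wf/\bar f$. There is a constant $U_0$ such that

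$$\|u\|_\infty\preceq R^5,\qquad\mathcal E_{U_0}\preceq R^8\qquad\text{on }\mathcal G_R .$$

*Proof.* By (13), $0\le X(t)\le\max_{[0,t]}(W-\bar W)$. Lemma 5 then bounds $y$, $1/y$ and $p$ on bounded intervals, so the solution is global. The speed bound follows from the finiteness of $X$ and $\int_0^\infty\zeta=mb\Delta$. The formula for $P_w$ follows from $g=\bar g$.

On $\mathcal G_R$, Lemma 5 with $\Lambda=CR$ and (14) give

$$y+1/y+|p|+|\nu|\preceq R .$$

After time $C\log R$, we have $X\le C$. Apply Lemma 5 again, with a constant $\Lambda$. After a further time $C\log R$, the quantities $y$, $1/y$ and $p$ are bounded by constants, and so $|u|\le U_0$.

It remains to estimate $u$ on an initial interval of length $O(\log R)$. All integrals below are over that interval. Put

$$K=(\Theta+\zeta|\nu|)/y\preceq R^3 .$$

Integrating the equation for $p$ gives $\int\Theta/y\preceq R$, and hence $\int|\dot p|\preceq R$. Next, $\frac d{dt}|\nu|\le|\dot p|-A'|\nu|$ and $A'\ge\zeta/(2y)-C$. Integrating gives $\int\zeta|\nu|/y\preceq R$. Thus $\int K\preceq R$.

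From (12),

$$bj=\frac{\Theta+(\bar g-\zeta)\nu}{y}+a\bar g .\tag{15}$$

Since $|\bar g\nu|/y\le C(K+|\nu|)$, we have $|j|+|\dot\nu|\preceq K+R$. Differentiate (15) and use

$$|\dot\Theta|\preceq R^2\Theta,\qquad\frac{|\nu|+|\bar g|+\zeta}{y}\preceq R^2,\qquad|(\zeta/y)'|\le3\zeta/y^2 .$$

This gives $|dj/dt|\preceq R^2(K+R)$, and (4) gives the same bound for $|u|$. Therefore $|u|\preceq R^5$ and

$$\int|u|^2\preceq R^7\int(K+R)\preceq R^8 .\qquad∎$$

### D. Thresholds and Closed-Loop Analysis

For $l=1,2$, let $\pi_l(x)$ be the infimum of the probability that Objective $l$ fails, over all inputs with $|u|\le x$. Call an objective *attainable with finite overload* if some input achieves it almost surely and has $\mathbb E\,\mathcal E_U<\infty$ for some finite $U$.

**Theorem 1 (Sharp thresholds).** Let $\tilde v_0\neq0$, and let the machine start at a steady state strictly inside the limits of the objective considered.

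(a) As $x\to\infty$, $\pi_1(x)=x^{-3\kappa/4+o(1)}$. Objective 1 is attainable with finite overload if and only if $\mu>5\sigma^2/6$.

(b) As $x\to\infty$, $\pi_2(x)\ge x^{-\kappa/5-o(1)}$. Objective 2 is not attainable with finite overload if $\mu<7\sigma^2/2$.

(c) Under Assumption 2, $\pi_2(x)=x^{-\kappa/5+o(1)}$, and Objective 2 is attainable with finite overload if $\mu>7\sigma^2/2$.

All upper bounds are achieved by causal controllers.

*Proof.* Propositions 1 and 3 give the lower bounds on $\pi_1$ and $\pi_2$. For the upper bounds, run (7) or (12) with a small $\Delta$ until it requests $|u|>x$, and then set $u=0$. Lemma 2 and Propositions 2 and 4 bound the probability of such a request.

Fix $U$ and recall that $M\le1+U+\mathcal E_U^{1/2}$. An input achieving Objective 1 or Objective 2 almost surely satisfies, respectively and for large $x$,

$$\mathbb P(\mathcal E_U>x)\ge cx^{-3\kappa/8},\qquad \mathbb P(\mathcal E_U>x)\ge x^{-\kappa/8-o(1)}.$$

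For $U=U_0$, the two controllers have tails at most $x^{-3\kappa/8+o(1)}$ and $x^{-\kappa/8+o(1)}$. Integrating in $x$ gives the thresholds $\kappa=8/3$ and $\kappa=8$, with divergence at $\kappa=8/3$. These correspond to $\mu=5\sigma^2/6$ and $\mu=7\sigma^2/2$. ∎

**Remark 1 (Comparison with [1]).** No bounded rotor voltage enforces Assumption 3 of [1] almost surely. If $\sigma^2>3(v+\gamma-\bar f)$, then Assumption 4 of [1] admits values $\mu\le5\sigma^2/6$. For these, every input enforcing the speed bound has $\mathbb E\int_0^\infty|u-\bar u|^2dt=\infty$.

The speed bound is justified in [1] by mechanical brakes, which are not modeled. A brake of bounded torque does not change the lower bounds. It adds $O(h)$ to each $D_l$ in Proposition 1, and $O(1)$ to $W$ in Lemma 4 and Proposition 3.

**Theorem 2 (Closed-loop analysis).** Let Assumption 1 hold, with arbitrary $\mu_i,\sigma_i>0$ in each wind area $i$.

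(a) Let every turbine use (7), with suitable gains. There is $\varepsilon>0$ such that every solution starting sufficiently close to the steady state satisfies $\omega\to0$ and $P\to P^{\rm opt}$ with probability at least $1-\sum_i(|\tilde v_i(0)|/\varepsilon)^{\kappa_i}$. The speed bands hold almost surely.

(b) Let every turbine satisfy Assumption 2 and use (12), and let the network and machines start at steady state. For each $\varepsilon>0$, if $\Delta$ is small enough, then almost surely $|\omega|+|P-P^{\rm opt}|\le\varepsilon$ at all times.

*Proof.* First set $P_w=P_w^{\rm opt}$, and let tildes denote deviations from the steady state. Following [1]–[3], take

$$S=\tfrac12\omega^\top\tau_p\omega+\tilde{\mathcal U}+\tfrac12\tilde P_c^\top\tau_c\xi\tilde P_c+\tfrac12\tilde\delta^\top\tau_\delta\Xi\tilde\delta,$$

where $\tilde{\mathcal U}$ is $\mathcal U$ minus its first-order Taylor polynomial at $(\bar\theta,\bar V)$. Then $S$ is locally positive definite, and

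$$
\begin{aligned}
\dot S={}&-\omega^\top\psi\omega-\nabla_VS^\top\tau_v^{-1}\chi_d\nabla_VS\\
&-(\tilde\delta-\tilde P)^\top\Xi(\tilde\delta-\tilde P)-\tilde\delta^\top QL^{\rm com}Q\tilde\delta .
\end{aligned}
$$

Where $\dot S=0$, we have $\omega=0$, $\nabla_VS=0$, $\tilde\delta=\tilde P$ and $Q\tilde\delta\in\operatorname{span}\mathbf 1$. Since $\tilde P_w=0$, it follows that $\tilde\delta=\tilde P=0$. Invariance then gives $\mathcal A\nabla_\theta S=0$.

So $(\theta,V)$ is a critical point of $\tilde{\mathcal U}$ subject to $\theta\in\operatorname{im}\mathcal A^\top$. By local strict convexity, it equals $(\bar\theta,\bar V)$. LaSalle's principle shows that the network is locally asymptotically stable.

We use the standard fact that a locally asymptotically stable equilibrium of a smooth system is locally input-to-state stable [13]. That is, small initial errors and small inputs give small errors, and these tend to zero if the inputs do. Applying this with the input $P_w-P_w^{\rm opt}$, which is $O(\Delta)$ by Proposition 4, proves (b).

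For (a), linearize a turbine under (7) with $\tilde v=0$. The $(f,T)$ subsystem is autonomous and Hurwitz by (8). By (6), at the steady state,

$$\partial\dot\vartheta/\partial\rho=-(b+\bar W/\bar\rho^2)/\bar\rho\ne0 .$$

Hence the $(\dot\rho,\rho,\vartheta)$ subsystem is a controllable chain, and $k_1,k_2,k_3$ can make it Hurwitz.

Apply local input-to-state stability to the turbines, with inputs $\tilde v_i$, and then to the network. Since $\tilde v_i\to0$ almost surely, convergence holds whenever all $|\tilde v_i|$ stay below a fixed $\varepsilon$. Identity (3) and a union bound give the probability. Proposition 2 gives the speed bands. ∎

**Remark 2 (Scope).** Like the controller of [1], both controllers use the steady state and the measured wind. We do not claim that they make the turbine passive.

The exponents describe rare large gusts in model (2). Saturation, pitch action or another wind model could change them. The output $P_w$ is the one defined in [1], which in general differs from electrical torque times speed. Proposition 3 uses the power limit only to bound $\iota_{qr}$, and Theorem 1(a) does not involve the output.

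## IV. NUMERICAL EXAMPLE

We evaluate Theorem 1 at the wind parameters simulated in [1], namely $\mu=17.15$ and $\sigma=2.65$. They give $\mu/\sigma^2\approx2.44$ and $\kappa\approx5.88$, which lie between the two thresholds.

| Requirement | Threshold for $\mu/\sigma^2$ | Decay exponent of the least failure probability in the voltage rating | Finite expected overload |
|---|---|---|---|
| Speed limit | $5/6$ | $3\kappa/4\approx4.41$ | achieved by (7) |
| Speed and power limits | $7/2$ (sharp under Assumption 2) | at most $\kappa/5\approx1.18$ (equal under Assumption 2) | impossible |

For this wind, no controller keeps the speed in a positive band and the power within a fixed limit almost surely at finite expected quadratic cost. A single simulated path would not reveal this, because the divergence comes from rare spikes.

## V. CONCLUSION

In the DFIG model of [1], local OLFC in probability needs no relation between $\mu$ and $\sigma$, and the speed bound can be enforced by feedback. Enforcing it with finite expected overload is possible exactly when $\mu>5\sigma^2/6$. With a positive speed band and a power limit, $\mu\ge7\sigma^2/2$ is necessary, and this constant is optimal under Assumption 2. The case of equality, and attainability without Assumption 2, remain open.
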